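# The minimax new age of information of bufferless message processing systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "new age of information" (NAoI) of Kesidis, Konstantopoulos and Zazanis measures how far a processor lags behind the latest message sent to it. It is meant for processors that have no control over their input. We ask what such a processor can guarantee whatever the source does. The system is bufferless, and message lengths are i.i.d. copies of $\sigma$, with finite mean $m$. If the source may react to acceptances, rejections and completions, the minimax long-run mean NAoI is exactly
$$\min_{\theta\ge0}\Big\{\theta+\sup_{t>\theta}\frac{\mathbb E(\sigma\wedge t)}{\mathbb P(\sigma\le t)}\Big\},$$
and a fixed timeout attains it. This value is at most $(1+1/\sqrt2)\sqrt e\,m\approx2.8145\,m$, with equality for an explicit law. We also solve the problem for sources that, in addition, know the lengths of the messages they have sent; the sharp constant is then about $3.1462$. For arrivals independent of the lengths, a rule with no parameters keeps the time-averaged mean NAoI at most $3m$, and $3$ is exact for that rule. For such arrivals and a known length law, we place the best universal constant between $2$ and $2.61$ but do not determine it.

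*Keywords and phrases.* Age of information; bufferless systems; minimax control; timeout; restart.

*AMS subject classification.* Primary 60K25; secondary 90B22, 91A15.

## 1 Introduction

### 1.1 Technological background

A processor of status messages is often configured before anything is known about its traffic. A sensor may be silent for hours and then emit a burst. It may also adapt to the acknowledgements it receives. The designer then needs a freshness guarantee that does not rest on a model of the arrivals.

### 1.2 A worst-case question for the new age of information

Let $A_t$ be the arrival time of the last message sent by time $t$, and $A_t^*$ that of the last message completely read by time $t$. The age of information (AoI) is $\alpha(t)=t-A^*_t$. Kesidis, Konstantopoulos and Zazanis [1] argue that a processor that cannot control its arrivals should be judged instead by the ***new age of information***
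$$\beta(t)=A_t-A_t^*,$$
also called the relative age [2]. They analyze two bufferless policies. Under *pushout*, every arrival replaces the message in service. Under *blocking*, no arrival does.

A silent source makes $\alpha$ arbitrarily large, so a worst-case guarantee for $\alpha$ is impossible. Silence alone does not increase $\beta$. This suggests our question: ***what is the smallest mean NAoI that a bufferless processor can guarantee against every source, and how large can it be relative to the mean message length $m$?***

Neither policy of [1] gives a bound in terms of $m$. By [1, Table 1], the stationary mean NAoI is
$$\frac{\mathbb E(\sigma\wedge t)}{\mathbb P(\sigma\le t)}\qquad\text{and}\qquad m+\frac{\lambda\,\mathbb E\sigma^2}{2(1+\lambda m)}\tag{1}$$
for pushout with arrivals of period $t$, and for blocking with Poisson arrivals of rate $\lambda$, respectively. Both can be infinite when $m$ is finite.

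### 1.3 Earlier work: known arrival laws and arbitrary arrivals

Most work on bufferless systems fixes the arrival law. Soysal and Ulukus [3] give formulas and bounds for pushout and blocking with renewal arrivals. Kavitha, Altman and Saha [4] study switching between the two with Poisson arrivals.

The timeout policy is not new. It appears in [5, 6], where the controller generates the messages, and it is analyzed for Poisson arrivals in [7, 8]. Li, İnce and Uysal [9] derive optimality equations in both settings and show that a finite mean length suffices for a finite mean age. They prove that a fixed timeout is optimal for exponential lengths, and find numerically that for other laws the optimal rule also depends on the current age.

For arbitrary arrival sequences, Bedewy, Sun and Shroff [10] prove optimality of preemption for exponential lengths. They also obtain an additive guarantee, using a buffer, for new-better-than-used lengths. Saurav and Vaze [11] give a 4-competitive policy for the AoI that uses storage and known lengths. Like them, we write the integrated age through delays weighted by gaps between time stamps.

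The first ratio in (1) is also the mean running time of a randomized algorithm restarted every $t$ time units. It is studied by Luby, Sinclair and Zuckerman [12], and the idea of growing the cutoff when the law is unknown is familiar from that literature. We know of no earlier treatment of the minimax NAoI.

### 1.4 Paper organization and contributions

Section 2 defines the model and Section 3 outlines the results. Section 4 treats sources that react to the processor. For every length law with finite mean, it gives the exact minimax value, proves that a fixed timeout attains it, and finds the sharp bound in terms of $m$. Section 5 treats arrivals independent of the lengths. Its main result is an additive guarantee that needs no buffer, no assumption on the shape of the length law, and no knowledge of that law. Section 6 lists open problems.

## 2 System definitions

### 2.1 Notation/terminology

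The lengths $\sigma_1,\sigma_2,\dots$ are i.i.d. copies of $\sigma\ge0$, with distribution function $G$, tail $\bar G=1-G$ and mean $m\in(0,\infty)$. Put
$$M(t)=\mathbb E(\sigma\wedge t)=\int_0^t\bar G(s)\,ds,\qquad M(\infty)=m,\quad G(\infty)=1.$$
The function $M$ is nondecreasing and concave, and $t\bar G(t)\le M(t)\le t\wedge m$. All other randomness comes from a *seed* independent of the lengths. All decision rules are measurable.

### 2.2 Bufferless systems and policies

Messages arrive at times $0<T_1<T_2<\cdots$ at a processor that is idle at time $0$. As in [1], a message that finds the processor idle is accepted. Any other message is either rejected, or accepted in place of the message in service, which is lost. A completion at an arrival epoch takes effect first.

We set $\chi_n=1$ if message $n$ is accepted and $\psi_n=1$ if it is completely read; otherwise these indices are $0$. By convention, a message with time stamp $T_0=0$ has already been read.

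The *history* consists of the past arrival epochs, decisions and completion epochs. A *policy* decides from the seed, the history and the lengths of the messages that have arrived, including the current one. It is *blind* if it does not use these lengths. The following policies are blind and deterministic.

**Example 1. The timeout policy $\mathcal T_\theta$.** An arrival is rejected if and only if it finds a message that has been in service for at most $\theta$ time units. Pushout is $\mathcal T_0$ and blocking is $\mathcal T_\infty$.

**Example 2. The midpoint policy $\mathcal M$.** Let $s<s'<s''$ be the arrival times of the last message read, the message in service and the newcomer. The newcomer is rejected if and only if $s'\ge(s+s'')/2$.

**Example 3. The batch policy $\mathcal G_\theta$.** Arrivals are grouped into consecutive batches. A batch consists of its first message, the *leader*, and all messages that arrive at most $\theta$ later. A message is rejected if and only if it finds the leader of its own batch in service.

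### 2.3 Three classes of sources

At time $0$, and after each arrival or completion, a *source* schedules the next arrival, possibly never. A completion at or before the scheduled time lets it reschedule. On every history, the arrival epochs must be distinct and have no finite accumulation point.

- An ***open-loop*** source (class $\mathsf O$) has arrival epochs determined by the seed. This covers every arrival process independent of the lengths, stationary or not.
- A ***listening*** source (class $\mathsf L$) may also use the history.
- An ***informed*** source (class $\mathsf I$) may, in addition, use the lengths of the messages it has already sent.

For a class $\mathsf S$, define
$$\bar\beta_T=\frac1T\,\mathbb E\int_0^T\beta(t)\,dt,\qquad V_{\mathsf S}=\inf_{\text{policies}}\ \sup_{\text{sources in }\mathsf S}\ \limsup_{T\to\infty}\bar\beta_T .$$
Policies and sources may depend on $G$. Clearly $V_{\mathsf O}\le V_{\mathsf L}\le V_{\mathsf I}$.

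Our upper bounds hold for every $T$. If the time-averaged law of $\beta$ converges weakly to a stationary law, Fatou's lemma gives the same bounds for the stationary mean.

### 2.4 Lag and gain

The *lag* $\ell(t)$ is $A_t$ minus the arrival time of the last message accepted by time $t$. The *gain* of an accepted message $n$ is
$$w_n=T_n-\max\{T_k:0\le k<n,\ \psi_k=1\}.$$
When the processor is idle, the last accepted message has been read. Therefore
$$\beta(t)=\ell(t)+\sum_{n\ge1}w_n\mathbf 1\{n\text{ is in service at }t\}.\tag{2}$$
The gains of the successful messages telescope, so
$$\sum_{n:\,0<T_n\le T}\psi_nw_n\le T.\tag{3}$$

Suppose now that the source is listening and the policy is blind. For an accepted message $n$, let $g_n\in(0,\infty]$ be the time it would spend in service if its length were infinite. Then $T_n,\chi_n,w_n,g_n$ are functions of the seed and $\sigma_1,\dots,\sigma_{n-1}$, so they are jointly independent of $\sigma_n$. The message stays in service for the time $\sigma_n\wedge g_n$, and it is successful if and only if $\sigma_n\le g_n$.

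**Lemma 1.** *For a listening source, a blind policy and any $d\in[0,\infty)$,*
$$T\bar\beta_T\le dT+\mathbb E\int_0^T\ell(t)\,dt+\mathbb E\sum_{0<T_n\le T}\chi_nw_n\big(M(g_n)-dG(g_n)\big)^+ .\tag{4}$$

*Proof.* All sums are over $0<T_n\le T$. By independence, the second term of (2) has expected integral over $[0,T]$ at most $\mathbb E\sum\chi_nw_nM(g_n)$. By independence and (3),
$$\mathbb E\sum\chi_nw_nG(g_n)=\mathbb E\sum\psi_nw_n\le T.$$
Now use $M\le dG+(M-dG)^+$. ∎

## 3 Outline of the results

### 3.1 Values and constants

For $t>0$ and $\theta\ge0$ put
$$r_{\mathsf L}(t)=\frac{M(t)}{G(t)},\qquad r_{\mathsf I}(t)=\frac m{G(t)},\qquad d_{\mathsf S}(\theta)=\sup_{t>\theta}r_{\mathsf S}(t),$$
where division by zero gives $\infty$. In particular $d_{\mathsf I}(\theta)=m/G(\theta)$. Each $d_{\mathsf S}$ is nonincreasing and right-continuous, and tends to $m$. Hence $a\theta+d_{\mathsf S}(\theta)$ attains a finite minimum for every $a>0$.

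Theorem 1 shows that $V_{\mathsf S}=\min_\theta\{\theta+d_{\mathsf S}(\theta)\}$ for $\mathsf S=\mathsf L,\mathsf I$. Let $\kappa_{\mathsf S}=\sup_GV_{\mathsf S}/m$. Theorems 2 and 4 give
$$2\le\kappa_{\mathsf O}<2.61,\qquad\kappa_{\mathsf L}\approx2.8145,\qquad\kappa_{\mathsf I}\approx3.1462.$$
Thus each increase in the source's information strictly raises the constant. Theorem 3 gives the bound $3m$ for the midpoint policy against open-loop sources.

### 3.2 A guide to the analysis

A rejection creates a lag, which a subsequent silence prolongs. A pushout may postpone the next completion, which is costly after a silence because the gain is then large. The terms $\theta$ and $d_{\mathsf S}(\theta)$ are these two costs.

For the lower bound, one source must impose both costs on every policy. It does so by climbing a finite ladder of lags, with a much longer silence on each rung. The same ladder reduces the search for the worst law to a one-dimensional inequality.

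An open-loop source cannot wait until it sees a large lag. Only the expected lag at each fixed time then matters, and Section 5 exploits this.

## 4 The timeout system

### 4.1 The minimax value

**Theorem 1.** *Let $\mathsf S\in\{\mathsf L,\mathsf I\}$ and $v^*=\min_{\theta\ge0}\{\theta+d_{\mathsf S}(\theta)\}$.*

*(i) Under $\mathcal T_\theta$, every source in $\mathsf S$ gives $\bar\beta_T\le\theta+d_{\mathsf S}(\theta)$ for all $T>0$.*

*(ii) For every $v'<v^*$ there are a deterministic source in $\mathsf S$ and a constant $C$ such that every policy gives $\bar\beta_T\ge v'-C/T$ for all $T>0$.*

*In particular, $V_{\mathsf S}=v^*$.*

We first construct the ladder. The parameter $a$ equals $1$ here; the value $1/2$ is needed in Section 5.2.

**Lemma 2.** *Let $a>0$ and $0<v<\min_\theta\{a\theta+d_{\mathsf S}(\theta)\}$. There are $0=x_0<x_1<\dots<x_J$ with $ax_J\ge v$ and*
$$ax_j+r_{\mathsf S}(x_{j+1})>v,\qquad0\le j<J.\tag{5}$$

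*Proof.* Choose $\eta>0$ with $v+a\eta$ below the minimum. Given $x_j$, we have $d_{\mathsf S}(x_j+\eta)>v-ax_j$, so some $x_{j+1}>x_j+\eta$ satisfies (5). After finitely many steps, $ax_J\ge v$. ∎

*Proof of Theorem 1(i).* We may assume $d=d_{\mathsf S}(\theta)<\infty$. Under $\mathcal T_\theta$ the lag never exceeds $\theta$.

For a listening source, $g_n\in(\theta,\infty]$, so $M(g_n)\le dG(g_n)$. The last term of (4) vanishes, and the claim follows.

For an informed source, $\sigma_n$ is still independent of $(T_n,\chi_n,w_n)$. An accepted message stays in service for at most $\sigma_n$, and it succeeds if $\sigma_n\le\theta$. With sums over $0<T_n\le T$, the second term of (2) therefore has expected integral at most
$$m\,\mathbb E\sum\chi_nw_n=\frac m{G(\theta)}\,\mathbb E\sum\chi_nw_n\mathbf 1\{\sigma_n\le\theta\}\le d\,\mathbb E\sum\psi_nw_n\le dT.\qquad∎$$

*Proof of Theorem 1(ii).* Fix $v\in(0,v^*)$ and $\varepsilon>0$ with $v-2\varepsilon\ge v'$. Take the ladder of Lemma 2 with $a=1$.

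*Step 1: bursts.* Fix an integer $N\ge2$. A *burst of level* $j<J$ begins with a message sent to an idle processor. Write $x=x_{j+1}$. Each accepted message is followed by another after a delay $h$, unless it has been completed by then or is the $N$th of the burst. The listening source uses $h=x$. The informed source uses $h=\max\{x,(1-1/N)\sigma\}$, where $\sigma$ is the length of the message just accepted. In both cases $h\ge x$, and $\sigma>h$ if and only if $\sigma>x$.

After a rejection, nothing more is sent in the burst. A burst of level $J$ is a single message. Every burst ends at its first completion.

Let $Y_j$ be the duration that a burst of level $j$ would have if no message were rejected. It is a function of the next $N$ lengths. For $j<J$,
$$\mathbb EY_j\ge\mathbb E(\sigma\wedge h)\sum_{i=0}^{N-1}\bar G(x)^i,$$
and the right side tends to $r_{\mathsf S}(x)$ as $N\to\infty$. By (5) and $x_J\ge v$, we can fix $N$, and then $K<\infty$, so that
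$$x_j+\mathbb E(Y_j\wedge K)\ge v,\qquad0\le j\le J.\tag{6}$$

*Step 2: rounds.* Let $L_j=v(1+K/\varepsilon)^{j+1}$. Then
$$L_j\ge v,\qquad vK\le\varepsilon L_j,\qquad KL_j\le\varepsilon L_{j+1}.$$
A *round of level* $j$ is a silence of length $L_j$ followed by a burst of level $j$. The first round has level $0$. The next round has level $j+1$ if a message was rejected, and level $0$ otherwise. No rejection is possible at level $J$. This defines the source, without reference to the policy.

A round of level $j>0$ follows the rejection of a message that arrived at least $x_j$ after the one that was finally read. Hence $\beta\ge x_j$ during the silence; this is trivial for $j=0$. During the burst, $\beta\ge L_j$.

*Step 3: the cost of a round.* Let round $i$ have level $j=j_i$, and let $Z_i$ be the value of $Y_j\wedge K$ for its burst. Let $R_i$ be the indicator of a rejection in that burst. The burst lasts at least $Z_i-KR_i$. Thus
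$$\begin{aligned}\int_{\text{round }i}(\beta(t)-v)\,dt&\ge L_j(x_j-v)+(L_j-v)(Z_i-KR_i)\\&\ge\xi_i-\varepsilon L_{j_i}-\varepsilon L_{j_{i+1}},\end{aligned}\tag{7}$$
where $\xi_i=L_{j_i}(x_{j_i}+Z_i-v)$.

The $\xi_i$ are uniformly bounded. Condition on the seed and on the lengths of the messages sent before round $i$. This determines the level and starting time of the round, while the next $N$ lengths remain i.i.d. with law $G$. By (6), $\xi_i$ has nonnegative conditional mean.

*Step 4: summation.* Let $\nu\le1+T/L_0$ be the number of rounds that start in $[0,T]$. The event $\{\nu\ge i\}$ is determined at the start of round $i$, so $\mathbb E\sum_{i\le\nu}\xi_i\ge0$. Moreover,
$$\sum_{i<\nu}L_{j_i}\le T,\qquad\sum_{i<\nu}L_{j_{i+1}}\le T+L_J.$$
The part of round $\nu$ inside $[0,T]$ contributes at least $-vL_J$ to the integral of $\beta-v$. Sum (7) over $i<\nu$ and use the boundedness of $\xi_\nu$. This gives $T(\bar\beta_T-v)\ge-2\varepsilon T-C$, with $C$ independent of $T$ and of the policy. ∎

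**Remark 1.** Part (ii) covers randomized policies that see each length on arrival, whereas $\mathcal T_\theta$ is blind and deterministic. Neither randomization nor knowledge of lengths improves the guarantee.

Against a deterministic policy, an informed source needs no feedback channel, because it can simulate the processor. Dependence of the interarrival times on earlier lengths is enough.

**Corollary 1.** *We have $V_{\mathsf L}\ge m$. Equality holds if and only if $G$ is new worse than used in expectation, that is, $\mathbb E(\sigma-t)^+\ge m\bar G(t)$ for all $t>0$. In that case pushout is minimax against listening sources.*

*Proof.* Since $d_{\mathsf L}\ge m$, we have $V_{\mathsf L}\ge m$, with equality exactly when $d_{\mathsf L}(0)=m$. This says that $M(t)\le mG(t)$ for all $t>0$, which is the stated condition. ∎

### 4.2 The worst law of message lengths

**Theorem 2.** *(i) $\kappa_{\mathsf L}=(1+1/\sqrt2)\sqrt e$.*

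*(ii) $\kappa_{\mathsf I}$ is the root $k>1$ of $k-\log k=2$.*

*Both suprema are attained.*

The upper bound in (i) is the first half of the next lemma.

**Lemma 3.** *For every $G$,*
$$\min_\theta\{\theta+d_{\mathsf L}(\theta)\}\le\Big(1+\frac1{\sqrt2}\Big)\sqrt e\;m,\qquad\min_\theta\Big\{\frac\theta2+d_{\mathsf L}(\theta)\Big\}\le\frac43\Big(1+\frac1{\sqrt3}\Big)m.$$

*Proof.* Let $a\in\{1,\frac12\}$ and $b=1+1/a$. It suffices to bound every $v$ with $m<v<\min_\theta\{a\theta+d_{\mathsf L}(\theta)\}$. Take the ladder of Lemma 2, and put $u_j=v-ax_j$ and $M_j=M(x_j)$. Let $I\ge1$ be the first index with $u_I\le m$.

For $j<I$, (5) gives $G(x_{j+1})\le M_{j+1}/u_j$. Since $\bar G$ is nonincreasing,
$$M_{j+1}\ge M_j+(x_{j+1}-x_j)\Big(1-\frac{M_{j+1}}{u_j}\Big).\tag{8}$$
For $j=I-1$, this inequality survives if we raise $M_I$ to $m$. The last factor is then positive, so it also survives if we lower $x_I$ to $(v-m)/a$, which exceeds $x_{I-1}$. Make these two changes, so that $u_I=M_I=m$. The ratios $z_j=M_j/u_j$, $0\le j\le I$, now lie in $[0,1]$, with $z_0=0$ and $z_I=1$.

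Fix $j<I$ and let $\delta=(x_{j+1}-x_j)/u_j$. Then $u_{j+1}/u_j=1-a\delta>0$, and (8) says that $z(\delta)\ge z_j$, where
$$z(s)=z_{j+1}(1+s)(1-as)-s,\qquad0\le s\le\delta.$$
We have $z(0)=z_{j+1}$ and $z'(s)=z_{j+1}(1-a-2as)-1<0$. Hence $z(s)\in[0,1]$.

Put $y=1+s$ and $\zeta=1-z(s)$, so that $z_{j+1}=(y-\zeta)/(y(1-as))$. Substituting this into $z'(s)$ gives
$$-\frac{1-as}a\,z'(s)=y+\frac{b\zeta}y-2\zeta\ge\varphi(\zeta),$$
where $\varphi(\zeta)>0$ is the minimum of the middle expression over $y\ge1$:
$$\varphi(\zeta)=\begin{cases}1+(b-2)\zeta,&0\le\zeta\le1/b,\\2\sqrt{b\zeta}-2\zeta,&1/b\le\zeta\le1.\end{cases}$$
Consequently,
$$\int_{z_j}^{z_{j+1}}\frac{dz}{\varphi(1-z)}\ge\int_0^\delta\frac{-z'(s)\,ds}{\varphi(1-z(s))}\ge\int_0^\delta\frac{a\,ds}{1-as}=\log\frac{u_j}{u_{j+1}}.$$
Summing over $j<I$ yields
$$\log\frac vm\le\int_0^1\frac{d\zeta}{\varphi(\zeta)}=\int_0^{1/b}\frac{d\zeta}{1+(b-2)\zeta}+\log\Big(1+\frac1{\sqrt b}\Big).$$
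The remaining integral equals $1/2$ for $b=2$, and $\log(4/3)$ for $b=3$. ∎

*Proof of Theorem 2.* (i) Write $k=(1+1/\sqrt2)\sqrt e$. Theorem 1 and Lemma 3 give $V_{\mathsf L}\le km$. For equality, let $c=\sqrt2-1$ and
$$G(t)=\begin{cases}1-1/\sqrt2,&0\le t<c,\\[1mm]\dfrac12+\log\dfrac{1-c}{1-t},&c\le t\le1-1/k.\end{cases}$$
Since $(1-c)k=\sqrt e$, this function reaches $1$ at $t=1-1/k$.

On $[c,1-1/k]$ we have $M(t)=(1-t)G(t)$, because both sides equal $1-1/\sqrt2$ at $c$ and both have derivative $\bar G$. Thus $m=1/k$, and $r_{\mathsf L}(t)=1-t$ on that interval. Also $r_{\mathsf L}(c-)=1$. It follows that
$$d_{\mathsf L}(\theta)\ge\begin{cases}1,&\theta<c,\\1-\theta,&c\le\theta<1-m,\\m,&\theta\ge1-m.\end{cases}$$
Hence $V_{\mathsf L}\ge1=km$.

(ii) Write $V=V_{\mathsf I}\ge m$. Theorem 1 gives $G(t)\le m/(V-t)$ for $0\le t<V-m$. Therefore
$$m\ge\int_0^{V-m}\Big(1-\frac m{V-t}\Big)dt=V-m-m\log\frac Vm .$$
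So $V/m\le k$, where $k$ is the stated root. Conversely, let $G(t)=1/(k-t)$ on $[0,k-1]$. Its mean is $k-1-\log k=1$, and $\theta+1/G(\theta)\ge k$ for every $\theta\ge0$. ∎

**Remark 2.** Both extremal laws have an atom at $0$, but the constants are the same for strictly positive lengths. Adding $\varepsilon$ to every length does not decrease $r_{\mathsf L}$ or $r_{\mathsf I}$, and it changes $m$ only by $\varepsilon$.

## 5 Systems with open-loop sources

In proving upper bounds in this section, we condition on the seed, so that the arrival epochs are deterministic. We also delete all arrivals after $T$, which leaves $\beta$ unchanged on $[0,T]$. All sums are then finite, and each accepted message has either $g_n=\infty$ or $T_n+g_n\le T$.

### 5.1 The midpoint system

**Theorem 3.** *Under the midpoint policy, $\bar\beta_T\le3m$ for every length law, every open-loop source and every $T>0$. For this policy the constant $3$ cannot be lowered, even as $T\to\infty$.*

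The proof uses the potential $\Phi(z)=2M(z/2)$, which is nondecreasing and at most $2m$.

**Lemma 4.** *For $0\le y\le w$,*
$$y\bar G(y)+M(w)\bar G(w)\le\Phi(y+w)-G(y)\Phi(y).$$

*Proof.* Since $M(y)-M(y/2)\ge y\bar G(y)/2$, we have $\Phi(y)\le2M(y)-y\bar G(y)$. Using $y\bar G(y)\le M(y)$, we get
$$y\bar G(y)+G(y)\Phi(y)\le y\bar G(y)^2+2M(y)G(y)\le M(y)+M(y)G(y).$$
Now $M(y)G(y)\le M(w)G(w)$. After adding $M(w)\bar G(w)$, the right side is therefore at most $M(y)+M(w)$. By concavity, this is at most $\Phi(y+w)$. ∎

*Proof of Theorem 3.* Under $\mathcal M$, message $n$ is protected for the time $w_n$. So $T_n+g_n$ is the first arrival epoch after $T_n+w_n$.

Apply Lemma 1 with $d=m$. Messages with $g_n=\infty$ contribute nothing to the last term of (4). For $w<g<\infty$,
$$w\big(M(g)-mG(g)\big)^+\le wM(g)\bar G(g)\le g\,M(w)\bar G(w),$$
because $m\ge M(g)$ and both $M(t)/t$ and $\bar G(t)$ are nonincreasing. We spread this cost over $[T_n,T_n+g_n)$ at the rate $M(w_n)\bar G(w_n)$.

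Fix $t\in[0,T]$. Let $\mathcal C_t$ be the set of accepted messages with $T_n\le t<T_n+g_n$, whether or not they have been completed. For $n\in\mathcal C_t$ put $y_n=A_t-T_n$, which lies in $[0,w_n]$.

If $\ell(t)>0$, the arrival at $A_t$ was rejected. Then $\ell(t)=y_n$ for some $n\in\mathcal C_t$ with $\sigma_n>y_n$. The event $\{n\in\mathcal C_t\}$ and the gain $w_n$ are jointly independent of $\sigma_n$. Thus (4) gives $T\bar\beta_T\le mT+\int_0^TQ(t)\,dt$, where
$$Q(t)=\mathbb E\sum_{n\in\mathcal C_t}\big[y_n\bar G(y_n)+M(w_n)\bar G(w_n)\big].$$
By Lemma 4 and the same independence,
$$Q(t)\le\mathbb E\sum_{n\in\mathcal C_t}\big[\Phi(y_n+w_n)-\mathbf 1\{\sigma_n\le y_n\}\Phi(y_n)\big].\tag{9}$$

Let $n<n'$ be consecutive members of $\mathcal C_t$. Message $n'$ was accepted within the protection time of $n$, so $n$ had already been completely read. Hence $\sigma_n\le y_n$ and $w_{n'}\le T_{n'}-T_n$. The latter says that $y_{n'}+w_{n'}\le y_n$. The negative term of $n$ in (9) therefore offsets the positive term of $n'$. What remains is at most the first positive term, so $Q(t)\le2m$. This proves $\bar\beta_T\le3m$.

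For sharpness, let $\sigma$ equal $1$ with probability $q$ and $0$ otherwise, so that $m=q$. Fix $L\ge2$ and an integer $k$. Every $L$ time units, the source sends a burst of messages at the offsets $1-2^{-i}$, $0\le i\le k$.

Each burst finds the processor idle, and its first message has gain at least $L-1$. Suppose message $i$ is the first of the burst with length $1$. Its gain is at least $2^{-i}$, so all later messages of the burst are rejected. The lag then equals $2^{-i}-2^{-k}$ for at least $L-1$ time units. By (2),
$$\liminf_{T\to\infty}\frac{\bar\beta_T}m\ge\Big(1-\frac1L\Big)\Big[1+\sum_{i=0}^k(1-q)^i(2^{-i}-2^{-k})\Big].$$
The right side tends to $3$ as $q\to0$ and $k,L\to\infty$. ∎

**Corollary 2.** *Fix an open-loop source and a horizon $T$. The time-averaged mean AoI under $\mathcal M$ exceeds by at most $3m$ that of any other system fed by the same arrivals, whatever its buffer size, number of servers or policy.*

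*Proof.* Every system has $\alpha(t)=(t-A_t)+\beta(t)\ge t-A_t$, and $t-A_t$ depends only on the arrivals. ∎

### 5.2 The batch and blocking systems

A processor that knows $G$ can do better than $3m$.

**Theorem 4.** *Consider open-loop sources.*

*(i) For every $G$ there is a $\theta$ such that, under $\mathcal G_\theta$, every source and every $T>0$ give*
$$\bar\beta_T\le\Big[\frac12+\frac43\Big(1+\frac1{\sqrt3}\Big)\Big]m<2.61\,m.$$

*(ii) Suppose $G$ is new better than used, that is, $\bar G(s+t)\le\bar G(s)\bar G(t)$ for all $s,t\ge0$. Then blocking gives $\bar\beta_T\le2m$ for every source and every $T>0$.*

*(iii) If the lengths are constant, then $V_{\mathsf O}=2m$.*

*Proof.* (i) Choose $\theta$ to minimize $\theta/2+d_{\mathsf L}(\theta)$, and apply Lemma 1 with $d=d_{\mathsf L}(\theta)$. Leaders have $g_n>\theta$, so they contribute nothing to the last term of (4).

Consider a message that arrives $y\in[0,\theta]$ after its leader. Let $\tau$ be the time until the next arrival, or until $T$ if there is none. If $y>0$, the message is rejected with probability $\bar G(y)$, and the lag is then $y$. Otherwise its gain is at most $y$, and its $g_n$ is $\tau$ or $\infty$. Its contribution to the last two terms of (4) is thus at most
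$$f(y,\tau)=\tau y\bar G(y)+yG(y)(\tau\wedge m)\le\tau y.$$

Now let $(y,\tau)$ refer to the last message of a batch. The earlier messages of the batch contribute at most $\int_0^ys\,ds=y^2/2$. Also,
$$f(y,\tau)\le\frac{ym}2+\tau\,\frac{\theta+m}2 .$$
Indeed, for $\tau\le m$ we have $f=\tau y\le ym/2+\tau\theta/2$. For $\tau>m$, the slope of $f$ in $\tau$ is $y\bar G(y)\le\theta\wedge m$.

The whole batch therefore contributes at most $(y+\tau)(\theta+m)/2$. The durations $y+\tau$ of the batches sum to at most $T$. Hence $\bar\beta_T\le m/2+\theta/2+d_{\mathsf L}(\theta)$, and Lemma 3 finishes the proof.

(ii) Under blocking, $g_n=\infty$. By Lemma 1 with $d=m$, it suffices to show that $\mathbb E\ell(t)\le m$. For $T_n\le t$ put $y_n=A_t-T_n$. The hypothesis gives $y\bar G(y)\le\int_0^y\bar G(s)\bar G(y-s)\,ds$, so
$$\mathbb E\ell(t)=\sum_n\mathbb P(\chi_n=1)\,y_n\bar G(y_n)\le\int_0^\infty\bar G(s)\sum_{n:\,y_n\ge s}\mathbb P(\chi_n=1)\,\bar G(y_n-s)\,ds.$$
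The inner sum is the probability that the processor is busy at time $A_t-s$. The integral is therefore at most $m$.

(iii) The upper bound follows from (ii). For the lower bound, fix $0<x<m$ and $L>2m$. Send messages at times $kL$ and $kL+x$, $k\ge1$. The first message of each pair finds the processor idle.

If the second is accepted, then $\beta\ge L-m$ for the time $m+x$. If it is rejected, then $\beta\ge L-m$ for the time $m$, and $\beta=x$ for the remaining time $L-m$. Under any policy, each period thus costs at least $(L-m)(m+x)$. Let $x\uparrow m$ and $L\to\infty$. ∎

## 6 Concluding discussion and open problems

**Summary.** With i.i.d. lengths of finite mean, a bufferless processor can hold its mean NAoI to a fixed multiple of $m$ against all three classes of sources. Against listening and informed sources, a fixed timeout is exactly minimax. Table 1 evaluates Theorem 1 for three laws and records the constants of Theorem 2.

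| Length law | Best $\theta$, listening | $V_{\mathsf L}$ | Best $\theta$, informed | $V_{\mathsf I}$ |
|---|---|---|---|---|
| constant | $m$ | $2m$ | $m$ | $2m$ |
| exponential | $0$ | $m$ | $\approx0.962\,m$ | $\approx2.580\,m$ |
| uniform on $[0,2m]$ | $0$ | $2m$ | $\sqrt2\,m$ | $2\sqrt2\,m$ |
| worst law for the class | not unique | $\approx2.8145\,m$ | not unique | $\approx3.1462\,m$ |

*Table 1: Minimax timeouts and minimax mean NAoI.*

**Why the mean?** No higher moment of $\beta$ admits a guarantee. With arrivals of period $L$, every policy has $\beta\ge L$ for a time at least $\sigma_n\wedge L$ after the $n$th arrival. The long-run mean of $\beta^p$ is then at least $L^{p-1}M(L)$, which is unbounded in $L$ for $p>1$.

**Open problems.**

1. Determine $\kappa_{\mathsf O}$. We have proved only $2\le\kappa_{\mathsf O}<2.61$, together with the exact constant $2$ for new-better-than-used laws. We conjecture that $\kappa_{\mathsf O}=2$.
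2. Find the best constant, against open-loop sources, for randomized rules that use only the ratio of elapsed service to gain.
3. Find the minimax NAoI when one waiting position is available, as in the system $\mathcal P_2$ of [1].
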